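\documentclass{scrartcl}
\usepackage[left=2.5cm,right=2.5cm,top=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\av}{av}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\title{Optimistic Gradient is the Best Time-Invariant Single-Call Method for Weak Minty Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized optimistic gradient method (OGDA$+$) remembers one past operator value. We ask whether a longer memory, or coefficients that adapt continuously to recent operator values, can improve its $1/k$ best-iterate bound on problems with a weak Minty solution. They cannot, not even by a constant factor. For every value of the weak Minty parameter we determine the best constant that a time-invariant method with one operator call per iteration can achieve, and show that an explicit tuning of OGDA$+$ attains it. Among methods with constant coefficients and arbitrary, possibly infinite, memory it is the only one that does. The lower bound rests on an inequality between Mahler measures of trigonometric polynomials.
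\end{abstract}

\section{Introduction}

Nonconvex-nonconcave min-max problems become tractable only under structural assumptions. One of the weakest such assumptions is due to Diakonikolas, Daskalakis and Jordan~\cite{ddj}. We use it in the normalization of B\"ohm~\cite{bohm}.

\begin{assumption}[Weak Minty solution]\label{ass}
The operator $F:\R^d\to\R^d$ is $L$-Lipschitz, and for some $u^*\in\R^d$ and $\rho\ge0$,
\[
 \langle F(u),u-u^*\rangle\ge-\frac\rho2\|F(u)\|^2\qquad\forall u\in\R^d.
\]
\end{assumption}

B\"ohm proved that for $\rho L<1$ and suitable $a,\gamma>0$ the method OGDA$+$,
\begin{equation}\label{eq:ogda}
 u_{k+1}=u_k-a\bigl((1+\gamma)F(u_k)-F(u_{k-1})\bigr),\qquad u_{-1}=u_0,
\end{equation}
achieves $\min_{i<k}\|F(u_i)\|^2=\mathcal O(1/k)$. Bi~\cite{bi} recently extended this to $\rho L<2$. The classical optimistic method has $\gamma=1$, and one message of~\cite{bohm} is that freeing this coefficient matters once monotonicity is lost. It is natural to free more coefficients. One could include $F(u_{k-2})$, add momentum, or choose the weights from the observed operator values, all without an additional call to $F$. This raises the question:
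\begin{center}
\textit{Is anything gained by remembering more than OGDA$+$ does?}
\end{center}

We show that for time-invariant methods the answer is no. For $0\le\rho L<2$ define $\mu_*\in(0,1)$ and $C_*$ by
\begin{equation}\label{eq:Cstar}
 \rho L=\frac{2(\mu_*^3+2\mu_*^2-2)}{\sqrt{2-\mu_*^2}},
 \qquad
 C_*=\frac{2-\mu_*^2}{4(1-\mu_*^2)^2}.
\end{equation}
The right-hand side of the first equation runs from $-2\sqrt2$ to $2$ and is strictly increasing where it is nonnegative, so $\mu_*$ is well defined. The best leading term that such a method can guarantee for $\min_{i<k}\|F(u_i)\|^2$ is exactly $C_*L^2\|u_0-u^*\|^2/k$, and OGDA$+$ guarantees it.

\paragraph{Connection to min-max.} For $\min_x\max_y f(x,y)$ one takes $F=(\nabla_xf,-\nabla_yf)$. As in~\cite{ddj,bohm,bi}, our worst case is over all operators satisfying Assumption~\ref{ass}, in all dimensions.

\paragraph{About the constant $C_*$.} For Minty problems ($\rho=0$) we have $C_*\approx3.71$, while the analyses in~\cite{bohm,bi} give $11.09$. As $\rho L\to2$ we have $C_*\sim16(2-\rho L)^{-2}$, while the bound in~\cite{bi} grows like $(2-\rho L)^{-3}$.

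\paragraph{Contribution.}
\begin{enumerate}
\item We prove that no single-call method with constant coefficients has a constant below $C_*$, whatever the length of its memory (Theorem~\ref{thm:memory}).
\item We show that OGDA$+$ attains $C_*$ (Theorem~\ref{thm:tuned}) and that no other choice of constant coefficients does.
\item We extend the lower bound to methods whose coefficients depend continuously on the inner products of recent operator values (Theorem~\ref{thm:adaptive}).
\end{enumerate}

\subsection{Related literature}

\paragraph{Weak Minty.} The range of $\rho$ handled by extragradient-type methods was enlarged in~\cite{pethick22,fan}. Inexact proximal schemes reach $\rho L<2$~\cite{akw,pethick25}. The oracle complexity in~\cite{akw} scales like $(2-\rho L)^{-3}$ up to logarithms. Optimistic methods are analyzed in~\cite{bohm,gorbunov,bi}. The negative results in these works concern particular methods and their range of convergence. Our Lyapunov function for OGDA$+$ has the form used by Bi~\cite{bi}, with one additional negative term.

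\paragraph{Optimism and momentum.} The optimistic step goes back to Popov~\cite{popov}. Related single-call schemes include the reflected gradient method~\cite{malitsky}, negative and complex momentum~\cite{gidel,lorraine}, and Polyak-type step sizes~\cite{li}.

\paragraph{Lower bounds for stationary methods.} The study of linear methods with fixed coefficients through their characteristic polynomials~\cite{arjevani} was carried over to games in~\cite{azizian,golowich}. In particular,~\cite{golowich} shows that the last iterate of such methods cannot beat the order $1/k$ on monotone problems, with a constant that depends on the method. Closest in spirit to our result is a second theorem of~\cite{bi}, which finds the best constant in a class of accelerated single-call methods for monotone problems. Our hard instances are nonlinear and high-dimensional, and our bound does not depend on the method.

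\paragraph{Frequency-domain analysis.} We use multipliers of Zames--Falb type~\cite{zames}, which are a standard tool for analyzing algorithms~\cite{lessard,zhang}. They have also been used to design algorithms with the best \emph{certifiable} linear rate~\cite{scherer}. The idea of obtaining multipliers from the absence of bad signals, by convex separation, is that of the lossless S-procedure~\cite{megretski}. Counterexamples built from rotations appear in~\cite{goujaud}. What we add is an exact solution of the joint, nonconvex optimization over method and multiplier, and a construction that turns bad signals into globally defined weak Minty operators.

\section{Preliminaries}

\subsection{Notions of method}

Let $\mathcal H$ be the Banach space of real sequences $h=(h_j)_{j\ge0}$ with norm $\sum_j(1+j)|h_j|$. A \textbf{time-invariant single-call method} is an iteration
\begin{equation}\label{eq:method}
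 u_{k+1}=u_k-\sum_{j=0}^k h_j(\Gamma_k)F(u_{k-j}),
 \qquad
 \Gamma_k=\bigl(\langle F(u_{k-i}),F(u_{k-j})\rangle\bigr)_{i,j=0}^p,
\end{equation}
for $k\ge k_0$. Here $k_0\ge p\ge0$ are fixed integers, and $\Gamma\mapsto h(\Gamma)\in\mathcal H$ is continuous on the positive semidefinite matrices with positive diagonal. The first $k_0$ steps have the same form, with arbitrary fixed coefficients. The method stops if it meets a zero of $F$. It may depend on $L$ and $\rho$, but not on the dimension. It has \textbf{constant coefficients} if $h$ does not depend on $\Gamma$.

OGDA$+$ corresponds to $h=(a(1+\gamma),-a,0,\dots)$. Other examples with constant coefficients are the Adams--Bashforth schemes and the evaluation points of the reflected gradient method. Adding real or complex momentum of modulus less than one, started at zero, gives a geometrically decaying $h$. Polyak-type weights such as $\langle F(u_k),F(u_{k-1})\rangle/\|F(u_k)\|^2$ give nonconstant coefficients.

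\subsection{The rate constant}

Fix $L$ and $\rho$. The \textbf{rate constant} of a method is the infimum of all $C$ for which there is a $C'<\infty$ such that
\begin{equation}\label{eq:rate}
 \min_{i<k}\|F(u_i)\|^2\le\frac{CL^2\|u_0-u^*\|^2+C'\|F(u_0)\|^2}{k}
\end{equation}
for all $k\ge1$, all $d$, all $(F,u^*)$ satisfying Assumption~\ref{ass} and all $u_0$. It is $+\infty$ if there is no such $C$. The term with $C'$ absorbs the effect of the initialization. For instance, the bounds in~\cite{bohm} involve $\|u_0+aF(u_0)-u^*\|^2$, and Young's inequality brings them into the form~\eqref{eq:rate} with an arbitrarily small loss in $C$.

\section{The rate of OGDA$+$}

We begin with the guarantee that the lower bounds will match. All proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:ogda}
Let Assumption~\ref{ass} hold with $\rho L<2$. Let $a,\gamma>0$ satisfy $(1+\gamma)a^2L^2<1$, and set
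\[
 \mu=\frac{\gamma a^2L^2}{1-(1+\gamma)a^2L^2},
 \qquad
 c=a\gamma\bigl(2a-a\gamma(1+\mu)-\rho\bigr).
\]
If $c>0$, then the iterates~\eqref{eq:ogda} satisfy
\[
 \sum_{i=0}^\infty\|F(u_i)\|^2\le\frac1c\,\|u_0+aF(u_0)-u^*\|^2 .
\]
\end{theorem}

The number $c$ can be maximized in closed form.

\begin{theorem}\label{thm:tuned}
Let Assumption~\ref{ass} hold with $\rho L<2$. With the parameters
\begin{equation}\label{eq:tuning}
 a_*=\frac{\mu_*}{L\sqrt{2-\mu_*^2}},
 \qquad
 \gamma_*=\frac{2(1-\mu_*)}{\mu_*},
\end{equation}
OGDA$+$ satisfies $\sum_{i\ge0}\|F(u_i)\|^2\le C_*L^2\|u_0+a_*F(u_0)-u^*\|^2$. In particular its rate constant is at most $C_*$.
\end{theorem}

\section{Methods with longer memory}\label{sec:memory}

\begin{theorem}\label{thm:memory}
Let $0\le\rho L<2$. Every method~\eqref{eq:method} with constant coefficients has rate constant at least $C_*$. If its rate constant equals $C_*$, then
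\[
 h=\bigl(a_*(1+\gamma_*),\,-a_*,\,0,\,0,\dots\bigr).
\]
\end{theorem}

Thus any nonzero weight on an operator value older than $F(u_{k-1})$ makes the worst case strictly worse, however the other weights are tuned.

We describe the hard instances, since this also introduces the notation of the proof. Let $L=1$. For $h\in\mathcal H$ put
\[
 \hat h(q)=\sum_{j\ge0}h_jq^j,\qquad b=b(h)=\hat h(1),\qquad H_j=\sum_{i\ge j}h_i .
\]
The transfer function of the method is
\begin{equation}\label{eq:K}
 K(q)=\frac{q\hat h(q)}{1-q}=\frac{bq}{1-q}-\sum_{j\ge1}H_jq^j .
\end{equation}
For $q=e^{\ii\theta}$ and $j\ge1$ define the continuous functions
\[
 P(\theta)=-b-2\sum_{i\ge1}H_i\cos i\theta,
 \qquad
 Q_j(\theta)=\bigl(|\hat h(q)|^2-|1-q|^2\bigr)\,|1+q+\dots+q^{j-1}|^2 .
\]
For $q\ne1$ we have $P=2\Re K$ and $Q_j=(|K|^2-1)|1-q^j|^2$. Moreover,
\begin{equation}\label{eq:Qbounds}
 Q_j\ge-4,\qquad Q_j(0)=b^2j^2 .
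\end{equation}

A \textbf{spectrum} is a finitely supported probability measure $\omega$ on $[0,\pi]$. Suppose the method is fed operator values that rotate in orthogonal planes, with frequencies and squared amplitudes given by $\omega$. Then $\int Q_j\,d\omega$ is the slack in the squared Lipschitz inequality between iterates that are $j$ steps apart. We call $\omega$ \textbf{admissible} for $h$ if
\[
 b>0,\qquad \omega(\{0\})>0,\qquad \int Q_j\,d\omega>0\quad\forall j\ge1,
\]
and we put
\[
 \val(h,\omega)=b\Bigl(\int P\,d\omega-\rho\Bigr).
\]

The proof has two halves. In one we realize an admissible spectrum by an operator on which the residual stays at least $1$, while $\|u_k-u^*\|^2$ decreases by only about $\val(h,\omega)$ per step. In the other we show that the infimum of $\val(h,\cdot)$ over admissible spectra is at most $1/C_*$ for every $h$. The difficulty is that the Lipschitz inequalities at \emph{all} lags $j$ restrict the adversary, and a method with long memory might exploit them. Lemma~\ref{lem:mahler} is what rules this out.

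\section{Methods with adaptive coefficients}

When $h$ depends on the operator values, a spectrum that is hard for one coefficient sequence may cause the method to select another. A fixed point argument shows that this does not help.

\begin{theorem}\label{thm:adaptive}
Let $0\le\rho L<2$. Every time-invariant single-call method has rate constant at least $C_*$.
\end{theorem}

The problem class grows with $\rho$, and $C_*\to\infty$ as $\rho L\to2$. Hence for $\rho L\ge2$ no method~\eqref{eq:method} satisfies a bound of the form~\eqref{eq:rate}.

\section{Numerical values}

The table evaluates~\eqref{eq:Cstar} and~\eqref{eq:tuning}. For comparison it lists the rate constants of OGDA$+$ that follow from earlier weak Minty analyses after optimizing the step size. With $L=1$, their reciprocals are the maxima of $a(a-\rho)\frac{1-a}{1+a}$ over $a\in(\rho,1)$ for~\cite{bohm}, and of $(a-\frac\rho2)^2\frac{1-a}{1+a}$ over $a\in(\frac\rho2,1)$ for~\cite{bi}.
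\begin{center}
\begin{tabular}{c|cc|ccc}
$\rho L$ & B\"ohm~\cite{bohm} & Bi~\cite{bi} & $C_*$ & $a_*L$ & $\gamma_*$\\\hline
$0$   & $11.1$ & $11.1$ & $3.71$ & $0.737$ & $0.383$\\
$1/2$ & $37.0$ & $27.8$ & $6.74$ & $0.806$ & $0.253$\\
$1$   & --     & $98.7$ & $15.5$ & $0.873$ & $0.151$\\
$3/2$ & --     & $827$  & $63.0$ & $0.937$ & $0.068$
\end{tabular}
\end{center}
Even for $\rho=0$ the optimal $\gamma$ is far from the classical value $1$.

\section{Conclusion}

The two parameters of OGDA$+$ suffice to reach the best worst-case guarantee of any time-invariant single-call method under the weak Minty condition. A better guarantee requires a feature outside~\eqref{eq:method}. Candidates are several calls per iteration, coefficients that depend on time or on the entire past (as in restarts or the running-minimum step size of~\cite{bohm}), and outputs other than the evaluation points. Our theorems make no claim about these. We also do not know whether $C_*$ remains the optimal constant when $F$ is required to come from a min-max objective.

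\appendix
\section{Omitted proofs}\label{app}

Replacing $F$ by $F/L$ and $\rho$ by $\rho L$, and rescaling the coefficients, we assume throughout that $L=1$ and $0\le\rho<2$.

\subsection{OGDA$+$}

For $a\in(0,1)$ and $\mu>0$ put
\[
 s=\frac{1-a^2}{a},\qquad B(a,\mu)=\frac{\mu s}{1+\mu},\qquad R(a,\mu)=2a-\mu s .
\]
In Theorem~\ref{thm:ogda}, with $b=a\gamma$, the definition of $\mu$ reads
\begin{equation}\label{eq:mu}
 \mu\bigl(1-a(a+b)\bigr)=ab .
\end{equation}
This is equivalent to $b=B(a,\mu)$, and then $c=B(R-\rho)$.

\begin{proof}[Proof of Theorem~\ref{thm:ogda}]
Assume $u^*=0$. First we note that $F(0)=0$. For $\rho/2<\tau<1$ the contraction $-\tau F$ has a fixed point $u$. Assumption~\ref{ass} gives $-\tau\|F(u)\|^2\ge-\frac\rho2\|F(u)\|^2$, so $F(u)=0$ and $u=0$.

Write $g_k=F(u_k)$ and $z_k=u_k+ag_{k-1}$, so that $z_{k+1}=z_k-bg_k$. Define
\[
 V_k=\|z_k\|^2+\mu\|g_k-g_{k-1}\|^2-\mu(1-a^2)\|g_{k-1}\|^2 .
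\]
The weak Minty and Lipschitz inequalities give
\begin{align*}
 \|z_{k+1}\|^2&\le\|z_k\|^2-2ab\langle g_k,g_{k-1}\rangle+b(\rho+b)\|g_k\|^2,\\
 \|g_{k+1}-g_k\|^2&\le\|(a+b)g_k-ag_{k-1}\|^2 .
\end{align*}
Insert both into $V_{k+1}-V_k$. The terms in $\|g_{k-1}\|^2$ cancel, and the terms in $\langle g_k,g_{k-1}\rangle$ cancel by~\eqref{eq:mu}. The coefficient of $\|g_k\|^2$ is
\[
 b(\rho+b)+\mu\bigl((a+b)^2+a^2-2\bigr)=b(\rho+b+\mu b-2a)=-c .
\]
Hence $V_{k+1}\le V_k-c\|g_k\|^2$.

As a function of $g_{k-1}$, the quantity $V_k$ is a quadratic with leading coefficient $a^2(1+\mu)$. Minimizing it, and then using $\|u_k\|\ge\|g_k\|$ and Assumption~\ref{ass}, we get
\[
 V_k\ge\frac{\mu}{1+\mu}\Bigl(\|u_k\|^2+\frac2a\langle u_k,g_k\rangle+\Bigl(1-\frac{\mu s}{a}\Bigr)\|g_k\|^2\Bigr)
 \ge\frac{\mu(R-\rho)}{a(1+\mu)}\|g_k\|^2\ge0 .
\]
Since $V_0\le\|z_0\|^2$, summing over $k$ proves the claim.
\end{proof}

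\begin{lemma}\label{lem:opt}
On $(0,1)\times(0,\infty)$ we have $B(R-\rho)\le1/C_*$, with equality exactly at $(a_*,\mu_*)$.
\end{lemma}

\begin{proof}
Let $x=C_*^{-1/2}=2(1-\mu_*^2)/\sqrt{2-\mu_*^2}$. The inequality $B(R-\rho)\ge x^2$ is equivalent to $\rho\le R-x^2/B$, and
\[
 R-\frac{x^2}{B}=2a-\frac{x^2}{s}-\Bigl(\mu s+\frac{x^2}{\mu s}\Bigr)\le2a-\frac{x^2a}{1-a^2}-2x,
\]
with equality if and only if $\mu s=x$. The right-hand side is strictly concave in $a$. It is stationary when $x^2(1+a^2)=2(1-a^2)^2$, which holds at $a_*$. There $\mu_*s=x$, and the value is $2a_*-(2+\mu_*)x=\rho$ by~\eqref{eq:Cstar}. So $R-x^2/B\le\rho$, with equality exactly at $(a_*,\mu_*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
We have $a_*\gamma_*=B(a_*,\mu_*)$. So Theorem~\ref{thm:ogda} applies with $\mu=\mu_*$ and $c=1/C_*$.
\end{proof}

\subsection{Every method has a hard spectrum}

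In this subsection $h\in\mathcal H$ is fixed and $b>0$. Let $r(h)$ be the infimum of $\int P\,d\omega$ over all admissible spectra. The point mass $\delta_0$ is one of them. We write $\av$ for the mean over the unit circle. A \emph{multiplier} is a nonzero function
\[
 m(\theta)=\sum_{j=1}^J\nu_j|1-q^j|^2=4\sum_{j=1}^J\nu_j\sin^2\frac{j\theta}2,\qquad \nu_j\ge0,\quad J<\infty .
\]

\begin{lemma}\label{lem:sep}
If $0<r<r(h)$, there is a multiplier with $P-r\ge\sum_j\nu_jQ_j$ on $[0,\pi]$. In particular,
\begin{equation}\label{eq:fdi}
 2\Re K-r\ge m\,(|K|^2-1)\qquad\text{for }|q|=1,\ q\ne1 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that for every $J$ some spectrum $\omega_J$ satisfies $\int P\,d\omega_J\le r$ and $\int Q_j\,d\omega_J\ge0$ for $j\le J$. For large $J$ put $\eta=4/(bJ)^2$. By~\eqref{eq:Qbounds} the spectrum $(1-\eta)\omega_J+\eta\delta_0$ is admissible. Letting $J\to\infty$ gives $r(h)\le r$, a contradiction.

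Hence for some $J$ the compact convex hull of the curve $(P,Q_1,\dots,Q_J)$ is disjoint from $(-\infty,r]\times[0,\infty)^J$. Strict separation yields $\nu_0,\dots,\nu_J\ge0$ with $\nu_0(P-r)>\sum_{j\ge1}\nu_jQ_j$ on $[0,\pi]$. Evaluating at $\theta=0$ shows that $\nu_0>0$, so we may take $\nu_0=1$. Finally $m\ne0$, because $\av P=-b<r$.
\end{proof}

For a multiplier $m$ and $\Im t\ge0$ define
\[
 M=\exp(\av\log m)>0,\qquad S(t)=\exp\Bigl(\frac12\av\log(1+tm)\Bigr),
\]
where arguments are taken in $[0,\pi]$. The number $M$ is the Mahler measure of $m$. The next lemma is the key step, and it depends on the signs of the $\nu_j$.

\begin{lemma}\label{lem:mahler}
The function $\Psi(t)=S(t)-Mt/S(t)$ satisfies $\Im\Psi\le0$ in the upper half-plane.
\end{lemma}

\begin{proof}
The identity $\sin^2x-\sin^2y=\sin(x+y)\sin(x-y)$ and the Cauchy--Schwarz inequality give
\[
 |m(\theta)-m(\theta')|\le\sqrt{m(\theta+\theta')\,m(\theta-\theta')} .
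\]
Taking logarithms and averaging over $\theta$, we obtain
\begin{equation}\label{eq:mahler}
 \av\log|m-m(\theta')|\le\log M\qquad\text{for every }\theta' .
\end{equation}

The function $S$ is analytic in the open upper half-plane. It is continuous and nonzero on the closed one. For $|S|$ this follows from Jensen's formula and the continuity of the zeros of a polynomial. For $\arg S$ it follows from dominated convergence, since $m$ takes each value only finitely often. Jensen's formula also gives $|S(t)|^2/|t|\to M$ as $t\to\infty$. Thus $\Psi(t)=\mathcal O(|t|^{1/2})$, and by the Phragm\'en--Lindel\"of principle it suffices to treat real $t$. There $\Im S\ge0$ and
\[
 \Im\Psi(t)=\Im S(t)\Bigl(1+\frac{Mt}{|S(t)|^2}\Bigr).
\]
If $\Im S(t)>0$, then $1+tm$ is negative somewhere. As $m(0)=0$, we then have $t<0$ and $-1/t=m(\theta')$ for some $\theta'$. By~\eqref{eq:mahler}, $|S(t)|^2\le M|t|$, so the bracket is nonpositive.
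\end{proof}

Given $r\in(0,2)$ and $m$, we use the angles
\begin{equation}\label{eq:angles}
 \alpha=\arccos(-r/2)\in(\tfrac\pi2,\pi),\qquad
 \xi=\arg S(e^{\ii\alpha})\in(0,\tfrac\alpha2),\qquad
 \psi=\alpha-\xi .
\end{equation}

\begin{lemma}\label{lem:test}
Let $0<r<2$ and let $m$ be a multiplier satisfying~\eqref{eq:fdi}. Then
\begin{equation}\label{eq:test}
 b\le2\cot\psi\,\sin\alpha-\frac{4M\cos^2\psi}{|S(e^{\ii\alpha})|^2}.
\end{equation}
If equality holds, then $K$ is determined by $r$ and $m$. If in addition $m$ is a function of $q^n$, then so is $K$.
\end{lemma}

\begin{proof}
Let $t=e^{\ii\alpha}$, so that $t^2=-1-rt$, and write $S=S(t)$. The function $\log(1+tm)$ has a Laurent expansion $\sum_jc_jq^j$ near the unit circle, with $c_j=c_{-j}$. Hence
$E(q)=\exp\bigl(c_0/2+\sum_{j\ge1}c_jq^j\bigr)$
is analytic and nonzero near the closed unit disc, and
\[
 1+tm=E(q)E(1/q),\qquad E(0)=S,\qquad E(1)=1 .
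\]
Since $1,t$ is a real basis of $\mathbb C$, there are unique power series $x,y$ with real coefficients such that
\[
 x+ty=-\frac{t^2}{S\,E}.
\]
Both are analytic near the closed disc, and
\begin{equation}\label{eq:xy}
 x(1)=\frac{\sin\psi}{|S|\sin\alpha},\qquad y(0)=-\frac{\sin2\psi}{|S|^2\sin\alpha}.
\end{equation}
Multiplying by $1+tm$ gives
\[
 (x-my)+t(y+mx-rmy)=(1+rt)\,E(1/q)/S .
\]
The right-hand side contains no positive powers of $q$ and has constant term $1+rt$. Therefore $\phi:=x-my$ contains no positive powers and has constant term $1$, while
$y+(m-r)x=(y+mx-rmy)-r\phi$
contains only negative powers. So $\av(\phi\bar y)=y(0)$ and $\av\bigl((y+(m-r)x)\bar x\bigr)=0$. Subtracting, and using that $\av(x\bar y)$ is real, we get
\begin{equation}\label{eq:pair}
 \av\bigl(m|y|^2+(m-r)|x|^2\bigr)=-y(0).
\end{equation}

Now multiply~\eqref{eq:fdi} by $|x|^2$ and complete the square:
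\[
 0\le2\Re(Kx\bar\phi)-m|Kx-y|^2+m|y|^2+(m-r)|x|^2 .
\]
We average the first two terms.

On the circle $x\bar\phi$ agrees with $x(q)\phi(1/q)$. This function is analytic near the closed disc and equals $x(1)^2$ at $q=1$. By~\eqref{eq:K}, $K(q)x(q)\phi(1/q)-x(1)^2bq/(1-q)$ is analytic in the disc, continuous on its closure, and zero at the origin. Its mean therefore vanishes. Since $2\Re\frac q{1-q}=-1$ on the circle,
\[
 \av2\Re(Kx\bar\phi)=-b\,x(1)^2 .
\]

By the Fej\'er--Riesz theorem, $m=|\chi|^2$ for a polynomial $\chi$ without zeros in the open disc and with $\chi(0)=\sqrt M$. As $\chi(1)=0$, the function $\chi(Kx-y)$ is bounded and analytic in the disc. Since $K(0)=0$, Parseval's identity gives
\[
 \av\bigl(m|Kx-y|^2\bigr)\ge M\,y(0)^2,
\]
with equality only if $\chi(Kx-y)$ is constant.

Together with~\eqref{eq:pair} we obtain $b\,x(1)^2\le-y(0)-My(0)^2$, which by~\eqref{eq:xy} is~\eqref{eq:test}. In the case of equality, $K=\bigl(y-\sqrt M\,y(0)/\chi\bigr)/x$. The functions $x,y,\chi$ depend only on $r$ and $m$, and they are functions of $q^n$ if $m$ is.
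\end{proof}

\begin{lemma}\label{lem:barrier}
Every $h\in\mathcal H$ with $b>0$ satisfies $b\,(r(h)-\rho)\le1/C_*$. At most one $h$ attains equality.
\end{lemma}

\begin{proof}
\emph{The inequality.} We may assume $r(h)>\rho$. Let $\rho<r<\min\{r(h),2\}$ and take $m$ from Lemma~\ref{lem:sep}. At $t=e^{\ii\alpha}$, Lemma~\ref{lem:mahler} says that $M/|S|^2\ge\sin\xi/\sin\psi$. With Lemma~\ref{lem:test} this gives
\begin{equation}\label{eq:chain}
 b\le2\cot\psi\,\sin\alpha-\frac{4M\cos^2\psi}{|S|^2}\le2\cot\psi\,\sin(\psi-\xi).
\end{equation}
Since $b>0$ and $\xi<\psi$, we have $\psi<\pi/2$. Define
\begin{equation}\label{eq:amu}
 a=\frac{\sin\xi}{\sin\psi}\in(0,1),\qquad \mu=\frac{2\cos\psi\,\sin\xi}{\sin(\psi-\xi)}>0 .
\end{equation}
Then $1+\mu=\sin\alpha/\sin(\psi-\xi)$ and $\mu s=2\cot\psi\,\sin\alpha$. It follows that
\[
 B(a,\mu)=2\cot\psi\,\sin(\psi-\xi),\qquad R(a,\mu)=-2\cos\alpha=r .
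\]
So $b\le B(a,\mu)$, and Lemma~\ref{lem:opt} yields $b(r-\rho)\le1/C_*$. Moreover $r=2a-(1+\mu)B<2-b$, which shows that $r(h)<2$. Letting $r\uparrow r(h)$ proves the inequality.

\emph{The case of equality.} Suppose $b(r-\rho)=1/C_*$ for $r=r(h)$. Take $r_i\uparrow r$ and multipliers $m_i$ from Lemma~\ref{lem:sep}. At $\theta=0$ that lemma gives $b^2\sum_jj^2\nu_j^{(i)}\le P(0)$. Along a subsequence, therefore, $\nu^{(i)}\to\nu$ in $\ell^1$, and the Mahler measures of the $m_i$ converge to a number $M\ge0$. The uniform limit $m=\sum_{j\ge1}\nu_j|1-q^j|^2$ satisfies~\eqref{eq:fdi}, and it is nonzero as before.

Define $S$, $\Psi$ and the angles~\eqref{eq:angles} from this $m$, this $M$ and $r$. The inequality $\Im\Psi\le0$ in the open upper half-plane and the chain~\eqref{eq:chain} pass to the limit. By Lemma~\ref{lem:opt}, both inequalities in~\eqref{eq:chain} are now equalities, and the pair~\eqref{eq:amu} is $(a_*,\mu_*)$.

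The second equality says that $\Im\Psi(e^{\ii\alpha})=0$. By the maximum principle $\Psi$ is constant, equal to $\Psi(0)=1$. Thus $S^2-S=Mt$, and so $2\log S=2Mt-3M^2t^2+\mathcal O(t^3)$. Comparing with the definition of $S$ gives $\av m=2M$ and $\av m^2=6M^2$. On the other hand,
\[
 \av m=2\sum_j\nu_j,\qquad \av m^2=4\Bigl(\sum_j\nu_j\Bigr)^2+2\sum_j\nu_j^2 .
\]
Hence $\sum_j\nu_j^2=(\sum_j\nu_j)^2=M^2$, which forces $m=M|1-q^n|^2$ for a single $n$.

This $m$ is a multiplier with Mahler measure $M$, so the equality case of Lemma~\ref{lem:test} applies. It shows that $K$ is a function of $q^n$. As $K$ is unbounded near $q=1$ and nowhere else in the closed disc, $n=1$. Finally, $r=R(a_*,\mu_*)$ determines $\alpha$. The equation $a_*=\sin\xi/\sin(\alpha-\xi)$ determines $\xi$. The equation $2\xi=\av\arg(1+e^{\ii\alpha}M|1-q|^2)$ determines $M$, since its right-hand side is strictly increasing in $M$. So $r$ and $m$ do not depend on $h$, and by Lemma~\ref{lem:test} neither does $K$.
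\end{proof}

\subsection{From spectra to operators}

We first show that finite data with some slack extend to an operator satisfying Assumption~\ref{ass}, at a cost that does not depend on the number of points.

\begin{lemma}\label{lem:ext}
For $\lambda\in[0,1)$ and $\kappa>0$ there is $D=D(\lambda,\kappa)$ with the following property. Let $w\in\R^d$ and let finitely many pairs $(u_k,g_k)$ in $\R^d\times\R^d$ satisfy
\[
 \|g_k\|\le2,\qquad \|g_k-g_l\|\le\lambda\|u_k-u_l\|,\qquad 2\langle g_k,u_k-w\rangle+\rho\|g_k\|^2\ge\kappa .
\]
Then there is an operator $F$ on $\R^{d+1}$ with $F(u_k,0)=(g_k,0)$ that satisfies Assumption~\ref{ass} with $L=1$ and $u^*=(w,D)$.
\end{lemma}

\begin{proof}
Embed the data in $\R^{d+1}$ and translate so that $u^*=0$. Then $\|u_k\|\ge D$. Put $\eta=2/D$ and choose $D$ so large that $\lambda+10\eta\le1$ and $32/D^2\le\kappa$.

By Kirszbraun's theorem the data have a $\lambda$-Lipschitz extension to $\R^{d+1}$. Compose it with the projection onto the ball of radius $2$, and multiply by $\min\{1,\|u\|/D\}$. The resulting map $G$ interpolates the data, is $(\lambda+\eta)$-Lipschitz, and satisfies $\|G(u)\|\le\eta\|u\|$. For $u\ne0$ let
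\[
 n=\frac u{\|u\|},\qquad G_\perp=G-\langle G,n\rangle n,\qquad \tau=\frac{\rho\|G_\perp\|^2}{2\|u\|},\qquad
 F=G+\bigl(-\tau-\langle G,n\rangle\bigr)_+n,
\]
and put $F(0)=0$. Thus $F(u)$ is the projection of $G(u)$ onto the half-space $\{\langle\cdot,n\rangle\ge-\tau\}$, which contains $0$. Hence $\|G_\perp\|\le\|F\|\le\|G\|$. In particular $F$ is continuous, and
\[
 2\langle F(u),u\rangle\ge-\rho\|G_\perp\|^2\ge-\rho\|F(u)\|^2 .
\]

The local Lipschitz constants of $n$, $\|G_\perp\|$ and $\tau$ at $u\ne0$ are at most $1/\|u\|$, $1+2\eta$ and $\rho(\eta(1+2\eta)+\eta^2/2)\le7\eta$, respectively. The formula for $F$ is $1$-Lipschitz in $G$, $1$-Lipschitz in $\tau$, and $2\|G\|$-Lipschitz in $n$. So the local Lipschitz constant of $F$ away from $0$ is at most $\lambda+10\eta$, and $F$ is $1$-Lipschitz.

It remains to check that the projection does not move $g_k$. This is clear if $\langle g_k,u_k\rangle\ge0$. Otherwise $|\langle g_k,u_k\rangle|\le4$, so $\langle g_k,n\rangle^2\le16/D^2$ and
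$2\langle g_k,u_k\rangle+\rho\|G_\perp(u_k)\|^2\ge\kappa-32/D^2\ge0$.
\end{proof}

Now consider a general method~\eqref{eq:method}, and let $C$ be its rate constant. For a spectrum $\omega$ put
\[
 \Gamma(\omega)=\Bigl(\int\cos((i-j)\theta)\,d\omega\Bigr)_{i,j=0}^p,\qquad h^\omega=h(\Gamma(\omega)).
\]
Given frequencies $0=\theta_0<\dots<\theta_n\le\pi$, we identify the spectra supported on them with the simplex $\Delta$ of weights $(\omega_0,\dots,\omega_n)$.

\begin{lemma}\label{lem:real}
\begin{enumerate}
\item[(i)] If $b(h^{\delta_0})\le0$, then $C=\infty$.
\item[(ii)] Suppose that a continuous path in $\Delta$ joins $\delta_0$ to $\omega$, and that each of its points $\omega'$ is admissible for $h^{\omega'}$. Then $1/C\le\max\{0,\val(h^\omega,\omega)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts we prescribe vectors $g_k$, set $u_0=0$, and define $u_k$ by~\eqref{eq:method} with $g_k$ in place of $F(u_k)$. On any operator that interpolates the first $N$ pairs, the method reproduces these pairs. If the coefficients equal a fixed $h$ from some index on, then from that index on
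\begin{equation}\label{eq:z}
 z_k:=u_k-\sum_{j=1}^kH_jg_{k-j}\qquad\text{satisfies}\qquad z_{k+1}=z_k-bg_k .
\end{equation}

(i) Take $g_k=1\in\R$. By~\eqref{eq:z} the sequence $u_k$ is bounded below. Apply Lemma~\ref{lem:ext} with $w=\inf_ku_k-1$. For every $N$ we obtain an instance whose first $N$ residuals equal $1$, with $\|u_0-u^*\|$ independent of $N$. So~\eqref{eq:rate} cannot hold.

(ii) Write $b,P,H_j$ for the quantities belonging to $h^\omega$, and fix $\sigma>0$ with
\begin{equation}\label{eq:sigma}
 b\sigma^2>\int P\,d\omega-\rho .
\end{equation}
It suffices to prove that $1/C\le b^2\sigma^2$.

\emph{The data.} Parametrize the path as $\omega(\tau)$, with $\omega(\tau)=\delta_0$ for $\tau\le1$ and $\omega(\tau)=\omega$ for $\tau\ge2$. Let $T$ be a large integer and let $e_1,e_2,\dots$ be orthonormal. In the real Hilbert space $\mathbb C^{n+1}\oplus\ell^2$ put
\[
 g_k=\Bigl(\sqrt{\omega_0(k/T)}\,e^{2\pi\ii(k-2T)_+/T},\ \bigl(\sqrt{\omega_l(k/T)}\,e^{\ii k\theta_l}\bigr)_{l=1}^n,\ v_k\Bigr),
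 \qquad
 v_k=\frac\sigma T\sum_{j=0}^{T-1}e_{\max\{k,T\}-j}.
\]
So the frequency $0$ is eventually replaced by a slow rotation, and a small component $v_k$ keeps entering new coordinates. We have $\|g_k\|^2=1+\sigma^2/T$, and $g_k$ is constant for $k\le T$.

Below, $o(1)$ refers to $T\to\infty$ and is uniform in $k$. We have $\Gamma_k=\Gamma(\omega(k/T))+o(1)$. So for $k\ge k_0$ the coefficients used in step $k$ are $h^{\omega(k/T)}+o(1)$ in $\mathcal H$. The sequences $h^{\omega(\tau)}$ form a compact set and therefore have uniformly small tails. Writing $g_k^{(l)}$ for the $l$-th complex coordinate, we conclude that
\begin{equation}\label{eq:step}
 u_{k+1}-u_k=-\Bigl(\bigl(\hat h^{\omega(k/T)}(e^{-\ii\theta_l})\,g_k^{(l)}\bigr)_{l=0}^n,\ 0\Bigr)+o(1)
 \qquad\text{for }k\ge T/2 .
\end{equation}

\emph{The Lipschitz condition.} Let $\beta=\min_\tau b(h^{\omega(\tau)})\sqrt{\omega_0(\tau)}>0$ and fix an integer $J\ge10/\beta$. Consider two indices $k<k+j$. We may assume $k+j>T$, since otherwise $g_k=g_{k+j}$. There are three cases.

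If $j\le J$, then~\eqref{eq:step} gives
\[
 \|u_{k+j}-u_k\|^2-\|g_{k+j}-g_k\|^2=\int Q_j\,d\omega(k/T)+o(1),
\]
where $Q_j$ belongs to $h^{\omega(k/T)}$. By admissibility and compactness this is bounded below by a positive constant for large $T$.

If $J<j\le T/8$, the coordinate $g^{(0)}$ turns by at most $\pi/4$ between the two indices. By~\eqref{eq:step}, each step advances by at least $\beta/2$ in the direction of $-g_k^{(0)}$. So $\|u_{k+j}-u_k\|\ge5$.

If $j>T/8$, let $\mathbf 1$ be the sum of the $e_i$ with $k-2T<i\le k+j$. Then $\|\mathbf 1\|^2\le17j$. The number $\langle v_i,\mathbf 1\rangle$ always lies in $[0,\sigma]$, and it equals $\sigma$ for $k-T\le i\le k+j$. Choose $k_1\ge k_0$, independently of $T$, such that $\sum_{i>k_1}|h_i^{\omega(\tau)}|\le\beta/4$ for all $\tau$. For large $T$, every step $i$ with $\max\{k,k_1\}\le i<k+j$ then satisfies $\langle u_i-u_{i+1},\mathbf 1\rangle\ge\sigma\beta/3$. The steps $i<k_1$ contribute $\mathcal O(1)$. So for large $T$,
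\[
 \|u_{k+j}-u_k\|\ge\frac{\sigma\beta j/3-\mathcal O(1)}{\sqrt{17j}}\ge5 .
\]

Since $\|g_{k+j}-g_k\|\le4$, the three cases show that for large $T$ the whole sequence is $\lambda$-Lipschitz for some $\lambda<1$.

\emph{The weak Minty condition.} For $k\ge3T$ the matrix $\Gamma_k$ is constant. The coefficients are then a fixed $h'=h^\omega+o(1)$, with associated quantities $b'>0$ and $H_j'$. Define $z_k$ by~\eqref{eq:z} with $h'$. For $k\ge3T$, each $g_k^{(l)}$ rotates at a nonzero frequency, so $z_k^{(l)}$ moves on a circle, possibly of radius zero. Let $w^{(l)}$ be its centre. From $|z_{k+1}^{(l)}-w^{(l)}|=|z_k^{(l)}-w^{(l)}|$ we get
\[
 2\langle g_k^{(l)},z_k^{(l)}-w^{(l)}\rangle=b'\omega_l .
\]
For a horizon $N>4T$ put
\[
 w=\Bigl((w^{(l)})_{l=0}^n,\ -b'\sigma\sum_{i=1}^Ne_i\Bigr).
\]
Let $4T\le k<N$. For $k-T<i\le k$, the $e_i$-coordinate of $z_{3T}$ is zero, so that of $z_k$ is $-b'\sigma(k-i)/T$. Hence $2\langle v_k,z_k-w\rangle=b'\sigma^2(1+1/T)$. Adding up,
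\begin{align*}
 2\langle g_k,u_k-w\rangle+\rho\|g_k\|^2
 &=b'+b'\sigma^2(1+1/T)+2\sum_{j=1}^kH_j'\langle g_k,g_{k-j}\rangle+\rho\|g_k\|^2\\
 &=b\sigma^2-\int P\,d\omega+\rho+o(1).
\end{align*}
By~\eqref{eq:sigma} this is at least some $\kappa>0$ for large $T$. Fix such a $T$.

For $k<4T$ the left-hand side does not depend on $N$. Subtracting $A\sum_{i\le4T}e_i$ from $w$, with $A>0$, raises it by $2A\sigma$ for these $k$ and lowers it for no $k$. So for an $A$ independent of $N$, it is at least $\kappa$ for all $k<N$.

\emph{Conclusion.} The first $N$ pairs and $w$ lie in a finite-dimensional space. Lemma~\ref{lem:ext} gives an instance with
\[
 1\le\|F(u_k)\|\le2\quad(k<N),\qquad \|u_0-u^*\|^2=b'^2\sigma^2N+\mathcal O(1)\quad(N\to\infty).
\]
Letting $k=N\to\infty$ in~\eqref{eq:rate} yields $1/C\le b'^2\sigma^2$. Finally let $T\to\infty$.
\end{proof}

\subsection{Constant coefficients}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
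By Lemma~\ref{lem:real}(i) we may assume $b>0$. The admissible spectra form a convex set containing $\delta_0$, so Lemma~\ref{lem:real}(ii) applies to each of them. With Lemma~\ref{lem:barrier} we get
\[
 1/C\le\max\{0,\,b(r(h)-\rho)\}\le1/C_* .
\]
If $C=C_*$, then $h$ attains equality in Lemma~\ref{lem:barrier}. By Theorem~\ref{thm:tuned}, so does the coefficient sequence of OGDA$+$ with the parameters~\eqref{eq:tuning}. The two sequences therefore coincide.
\end{proof}

\subsection{Adaptive coefficients}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Suppose $C<C_*$, and choose $c$ with $1/C_*<c<1/C$. By Lemma~\ref{lem:real}(i), $\delta_0$ is admissible for $h^{\delta_0}$. For a fixed finite set of frequencies, admissibility is an open condition on the pair $(h,\omega)$. Indeed, by~\eqref{eq:Qbounds} only finitely many $j$ need to be checked near an admissible pair.

Let $\mathcal G$ be the compact set of positive semidefinite matrices of order $p+1$ with unit diagonal. The functions $P$ belonging to $h(\Gamma)$, $\Gamma\in\mathcal G$, are uniformly bounded. So there is $b_0>0$ such that $\val(h(\Gamma),\omega)<c$ for all $\omega$ whenever $0<b(h(\Gamma))<b_0$.

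For each $\Gamma\in\mathcal G$ with $b(h(\Gamma))\ge b_0$, Lemma~\ref{lem:barrier} provides a spectrum that is admissible for $h(\Gamma)$ and has value less than $c$. Both properties persist for nearby $\Gamma$ and under convex combinations of spectra. Take a finite subcover, add the open set $\{b(h(\Gamma))<b_0\}$ with the spectrum $\delta_0$, and use a partition of unity. We obtain a finite set of frequencies and a continuous map $\pi:\mathcal G\to\Delta$ such that
\begin{equation}\label{eq:select}
 b(h(\Gamma))\ge b_0\quad\Longrightarrow\quad
 \pi(\Gamma)\text{ is admissible for }h(\Gamma)\ \text{ and }\ \val(h(\Gamma),\pi(\Gamma))<c .
\end{equation}

The set $U=\{\omega\in\Delta:\omega\text{ is admissible for }h^\omega\}$ is relatively open in $\Delta$. Let $U_0$ be its component containing $\delta_0$. It is open and path connected. By Lemma~\ref{lem:real}(ii),
\begin{equation}\label{eq:good}
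 \val(h^\omega,\omega)>c\qquad\text{for all }\omega\in U_0 .
\end{equation}
In particular $b(h^\omega)\ge b_0$ on $\overline{U_0}$.

Let $Z$ be the compact set of all $\omega\in\overline{U_0}$ that lie on the segment from $\delta_0$ to $\pi(\Gamma(\omega))$. Both endpoints of this segment are admissible for $h^\omega$, so $Z\subset U\cap\overline{U_0}=U_0$. Choose a continuous $\tau:\Delta\to[0,1]$ that equals $1$ on $Z$ and $0$ outside $U_0$. By Brouwer's theorem the map
\[
 \omega\mapsto(1-\tau(\omega))\,\delta_0+\tau(\omega)\,\pi(\Gamma(\omega))
\]
has a fixed point $\omega\in\Delta$. It lies in $U_0$, since otherwise it would equal $\delta_0\in U_0$. Hence $\omega\in Z$ and $\tau(\omega)=1$, so that $\omega=\pi(\Gamma(\omega))$. Now~\eqref{eq:select} contradicts~\eqref{eq:good}.
\end{proof}

\end{document}
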